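# Beyond First-Order Logical Decision Trees: Δ₂ Has No Effective Syntax on Finite Interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over arbitrary interpretations, first-order logical decision trees (FOLDTs) with equality express exactly the $\Delta_2$ queries, those expressible both by an $\exists^*\forall^*$ sentence and by a $\forall^*\exists^*$ sentence. This paper proves that over finite interpretations *no recursively enumerable set of first-order sentences* does so. The same holds for $\Delta_n$, for every $n\ge 2$. Moreover, it is undecidable whether two $\exists^*\forall^*$ sentences can be separated by a $\Delta_2$ query, but decidable whether they can be separated by a FOLDT.

## 1 Introduction

Gillis and Van den Bussche [10] showed that the first-order logical decision trees (FOLDTs) of Blockeel and De Raedt [2], when safe, express the boolean combinations of safe existential sentences. They noted that this puts the trees inside $\Delta_2$, the class that characterizes learnability in the limit [14]. If infinite interpretations are admitted and tests may use equality, the trees fill this class. Indeed, by a classical theorem, a sentence equivalent both to a $\Sigma_{n+1}$ sentence and to a $\Pi_{n+1}$ sentence is equivalent to a boolean combination of $\Sigma_n$ sentences [6, Section 3.1].

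The examples given to a tree learner are finite, however, and then a gap opens. Consider two sentences about a directed graph:

$$\mathit{Apex}:=(\exists x)(\forall y)\big(x=y\vee E(x,y)\big),$$

$$\mathit{Blocked}:=(\exists x,y)(\forall z)\big(x\ne y\wedge\neg E(x,y)\wedge\neg E(z,x)\big).$$

Every finite acyclic graph satisfies exactly one of them. Hence "$E$ is a strict partial order with an apex" is a $\Delta_2$ query on finite interpretations. No FOLDT expresses it (Example 1).

What must be added to decision trees to obtain all of $\Delta_2$? The example suggests nodes that select extremal elements, and known special cases are encouraging. On words, $\Delta_2$ coincides with two-variable logic [19]. On labeled trees, membership in $\Delta_2$ is decidable [3].

We prove that nothing will do. *No language whose expressions can be enumerated and effectively translated into first-order logic (FOL) expresses exactly the $\Delta_2$ queries on finite interpretations.* The same holds for $\Delta_n$, for every $n\geq2$. One ternary relation symbol suffices, and for $n\ge3$ one binary symbol suffices. So the classical theorem cannot be repaired in the finite, at any of these levels, by choosing a different normal form. In contrast, given the two sentences defining a $\Delta_2$ query, we can decide whether it is expressible by a FOLDT.

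Many classical syntactic characterizations are known to fail in the finite, beginning with Tait's example [18]. Dawar and Sankaran [8] showed that no level of the alternation hierarchy contains all extension-closed first-order queries. Such results exclude particular candidate fragments, whereas we must exclude all of them. Our theorem is an unconditional first-order counterpart of Gurevich's conjecture that no logic captures $\mathrm{NP}\cap\mathrm{coNP}$ [11]; see also [7].

Like Stolboushkin and Taitslin [17] in their work on finite queries, we use a decidable theory to turn a supposed syntax into an enumeration of a non-enumerable set. The obstacle here is that $\Sigma_2$ sentences have small models, so they cannot assert the existence of a long computation. Instead we force a computation to appear along every directed *cycle*. We then use graphs without short cycles in which every small set of vertices has a common in-neighbor. Such graphs were constructed, for a problem in game theory, by Anbalagan et al. [1] from a result of Haight [12].

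## 2 Preliminaries

A *vocabulary* is a finite set of relation symbols of positive arity. Interpretations have nonempty domains and are finite unless stated otherwise. We write $I[X]$ for the subinterpretation of $I$ induced by $X$. An *embedding* is an isomorphism onto an induced subinterpretation. A *query* is an isomorphism-invariant map from interpretations to $\{\mathrm{yes},\mathrm{no}\}$. We put $[m]=\{1,\dots,m\}$. Loops count as directed cycles.

FOL includes equality. A $\Sigma_n$ formula is a prenex formula with $n$ alternating, possibly empty, quantifier blocks, the first existential. The $\Pi_n$ formulas are defined dually. Up to equivalence, both classes are closed under $\wedge$ and $\vee$, and boolean combinations of $\Sigma_n$ formulas are both $\Sigma_{n+1}$ and $\Pi_{n+1}$. A query is $\Delta_n$ if it is expressed both by a $\Sigma_n$ sentence and by a $\Pi_n$ sentence.

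An *effective syntax* for a class of queries is a recursively enumerable (r.e.) set of FOL sentences that express exactly the queries in that class. The members of an effective syntax for $\Delta_n$ may have any quantifier structure. We do not require their $\Sigma_n$ or $\Pi_n$ forms to be computable.

By a FOLDT we mean a safe FOLDT whose tests may use equality. Since the literal $x=x$ covers $x$, it follows from [10, Theorem 1] that FOLDTs express exactly the boolean combinations of $\Sigma_1$ sentences. We need nothing else about them.

**Fact 1** ([4])**.** *It is decidable whether a monadic second-order (MSO) sentence holds in all finite words.*

**Fact 2** ([1, Theorem 4.4])**.** *For all $g,k\ge1$ there is a finite directed graph in which every directed cycle has length at least $g$, and for every set of at most $k$ vertices some vertex has an edge to each of them.*

A *window* over a finite alphabet $\Gamma$ is a map $\{0,1\}^2\to\Gamma$. For $\lambda:P^2\to\Gamma$, let $\lambda[p_0,p_1;q_0,q_1]$ be the window $(e,e')\mapsto\lambda(p_e,q_{e'})$. A *tiling system* $\mathcal T=(\Gamma,\Theta,\omega)$ has a nonempty set $\Theta$ of windows and a window $\omega$ with $\omega(0,0)\ne\omega(1,1)$. A *solution of size* $s\ge1$ is a map $t:\{0,\dots,s\}^2\to\Gamma$ such that

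$$t[i,i+1;j,j+1]\in\Theta\ \text{ for all }i,j<s,\qquad t[0,s;0,s]=\omega .$$

**Lemma 1.** *The set of tiling systems without a solution is not r.e.*

*Proof.* Solvability is r.e., so it suffices to recall the standard reduction from the halting problem. Take a deterministic Turing machine with an initially blank, right-infinite tape. Assume that it erases the tape and returns to the first cell before halting, and that the halting configuration repeats forever.

A symbol of $\Gamma$ holds a flag and the contents of a cell and its two neighbors, with walls standing for missing neighbors. The windows in $\Theta$ enforce the following. Horizontally adjacent symbols have overlapping triples and equal flags. A flagged cell has a blank or a wall to its right. Walls are copied upward. Each cell is computed from the triple below it, and a head that runs into the right wall disappears.

Let $\omega$ consist of the corners of a walled diagram that has the flagged initial configuration at the bottom and the unflagged halting configuration at the top. A solution exists if and only if the machine halts. □

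## 3 Cruxes and Rulers

### 3.1 Cruxes

A nonempty set $X\subseteq\mathrm{dom}(I)$ is a *crux* of $I$ for a query $Q$ if $Q(I[Y])=Q(I)$ whenever $X\subseteq Y\subseteq\mathrm{dom}(I)$. For yes-instances this notion is due to Sankaran, Adsul and Chakraborty [16], who call it a core and use it to characterize $\Sigma_2$ over arbitrary interpretations. The two-sided version works in the finite.

**Lemma 2.** *A query is $\Delta_2$ if and only if, for some $k$, every interpretation has a crux with at most $k$ elements.*

*Proof.* If $Q$ is $\Delta_2$, take $\Sigma_2$ sentences for $Q$ and for its negation. Each $I$ satisfies one of them. Any nonempty set containing witnesses for its existential quantifiers is a crux.

Conversely, let $\bar x$ and $\bar y$ be $k$-tuples of variables. Let the quantifier-free formula $\theta(\bar x,\bar y)$ say that $Q$ answers yes on the subinterpretation induced by $\bar x\bar y$. If $Q(I)=\mathrm{yes}$, a crux witnesses $(\exists\bar x)(\forall\bar y)\theta$. If $Q(I)=\mathrm{no}$, a crux witnesses $(\exists\bar y)(\forall\bar x)\neg\theta$. Hence both $(\exists\bar x)(\forall\bar y)\theta$ and $(\forall\bar y)(\exists\bar x)\theta$ express $Q$. □

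In learning terms, suppose that a learner sees $I$ element by element and always answers according to the part seen so far. For a $\Delta_2$ query, $k$ suitable elements lock the learner onto the right answer.

**Lemma 3.** *Let $\kappa$ be a universal sentence such that $E$ is acyclic in every finite model of $\kappa$. Then $\kappa\wedge\mathit{Apex}$ and $\kappa\wedge\neg\mathit{Blocked}$ express the same query, which is therefore $\Delta_2$.*

*Proof.* A finite acyclic graph has a vertex without incoming edges. If this vertex is not an apex, then $\mathit{Blocked}$ holds. Conversely, if $x,y$ witness $\mathit{Blocked}$, then neither $x$ nor any other vertex is an apex. □

*Example 1.* Let $\kappa$ axiomatize strict partial orders. Start from one element, and alternately add an isolated element and an apex. Along the resulting chain, $\kappa\wedge\mathit{Apex}$ changes its truth value at every step. A $\Sigma_1$ sentence changes its value at most once along a chain, so no FOLDT expresses this query.

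### 3.2 Rulers

Fix a tiling system $\mathcal T=(\Gamma,\Theta,\omega)$. A *ruler* consists of a set $P$ of points, a total preorder $\le$, binary relations $\mathit{Stay}$ and $\mathit{Move}$, and a map $\lambda:P^2\to\Gamma$. A *step* is a pair in $\mathit{Stay}\cup\mathit{Move}$. We require:

- **(R1)** If $p\le p'\le p$, then $\mathit{Stay}(p,p')$.
- **(R2)** If $\mathit{Stay}(p,p')$, then $\lambda(p,q)=\lambda(p',q)$ and $\lambda(q,p)=\lambda(q,p')$ for all $q$.
- **(R3)** If $\mathit{Move}(p,p')$ and $\mathit{Move}(q,q')$, then $\lambda[p,p';q,q']\in\Theta$.
- **(R4)** If $(p,p')$ is a step, then no $q$ satisfies $p<q<p'$.

Points index both the rows and the columns of a partial tiling. As in Tait's example [18], consecutive points need not be joined by a step.

We write $p\rightsquigarrow p'$ if $p'\le p$ or $(p,p')$ is a step. The *pull-back* of a ruler along a map $h:X\to P$ evaluates all relations, and $\lambda$, on $h$-images. It is a ruler on $X$, and we say that it *places* $x$ at $h(x)$.

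*Example 2.* We use three kinds of rulers, all linearly ordered. In each, $\mathit{Stay}$ contains all pairs $(p,p)$, and we list the other steps.

1. The ruler $\Omega$ has points $0<1$, no other steps, and $\lambda=\omega$.

2. Given a solution $t$ of size $s$, the *stretched ruler* $S_m$ has the points $(i,o)\in\{0,\dots,s\}\times[m]$ in lexicographic order. Stays lead from $(i,o)$ to $(i,o+1)$, and moves from $(i,m)$ to $(i+1,1)$. We put $\lambda((i,o),(j,o'))=t(i,j)$. Any two consecutive points form a step.

3. The *broken ruler* $B_m$ has the points $(b,f,e,o)$ with $b,o\in[m]$, $f:[m]\to\Theta$ and $e\in\{0,1\}$. They are ordered lexicographically, with $f$ read as a word over a fixed ordering of $\Theta$. Stays increase $o$ by one, and moves lead from $(b,f,0,m)$ to $(b,f,1,1)$. We put
$$\lambda\big((b,f,e,o),(b',f',e',o')\big)=f(b')(e,e').$$
Condition (R2) holds because $\lambda$ ignores $o$ and $o'$. The window in (R3) is $f(b')\in\Theta$.

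The ruler $B_m$ exists whether or not $\mathcal T$ has a solution. Call a ruler *$m$-broken* if it is a pull-back of $B_m$. This property is inherited by pull-backs, and in particular by restrictions.

**Lemma 4.** *Let $t$ be a solution of size $s\le m$. The restriction of $S_m$ to a set $Y$ of fewer than $m$ points is $m$-broken.*

*Proof.* For $b\in[s]$ choose $f_b:[m]\to\Theta$ with $f_b(b')=t[b-1,b;b'-1,b']$ for all $b'\in[s]$. For $0<i<s$ choose $c_i\in[m]$ with $(i,c_i)\notin Y$. Put $c_0=0$ and $c_s=m+1$. Map $(i,o)\in Y$ to

$$(i,f_i,1,o)\ \text{ if }o<c_i,\qquad\quad (i+1,f_{i+1},0,o)\ \text{ if }o>c_i .$$

This map is strictly increasing. A point with image $(b,f_b,e,o)$ equals $(b-1+e,o)$. Hence $\lambda$ is preserved, and every stay or move between images comes from a stay or move, respectively, in $Y$.

Conversely, if $(i,o)$ and $(i,o+1)$ are in $Y$, they lie on the same side of $c_i$, so their images form a stay. If $(i,m)$ and $(i+1,1)$ are in $Y$, then $c_i<m$ and $c_{i+1}>1$, so their images form a move. □

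The vocabulary $\tau_{\mathcal T}$ has the binary symbol $E$ and ternary symbols for $\le$, $\mathit{Stay}$, $\mathit{Move}$, and each letter of $\Gamma$. Fixing their first argument to an element $u$ gives the data of a ruler on the whole domain. Let $\kappa_{\mathcal T}$ be the universal sentence stating:

- **(K1)** For every $u$, these data form a ruler $I_u$ in which $u$ is a least point.
- **(K2)** If $E(w,v)$, then $v\rightsquigarrow w$ in $I_u$ for every $u$.
- **(K3)** If $E(u,v)$, then $\lambda[u,v;u,v]=\omega$ in $I_u$.

We call $I_u$ *the ruler of $u$*.

**Lemma 5.** *If $E$ has a directed cycle in some model of $\kappa_{\mathcal T}$, then $\mathcal T$ has a solution.*

*Proof.* Write the cycle as $u=v_0,v_1,\dots,v_l$, where $E(v_{j+1},v_j)$ for $j<l$ and $E(u,v_l)$. Work in the ruler of $u$. We show by induction on $j$ that every $x\le v_j$ can be reached from $u$ by steps.

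For $j=0$ this follows from (K1) and (R1). For the induction step it suffices to consider $x$ with $v_j<x\le v_{j+1}$. By (K2), $(v_j,v_{j+1})$ is then a step. By (R4) and (R1), so is $(v_{j+1},x)$. Since $v_j$ is reachable, $x$ is reachable.

Take a sequence of steps from $u$ to $v_l$. Let $(p_0,p_0'),\dots,(p_{s-1},p'_{s-1})$ be those that are not stays, in order, and put $p_s=v_l$. Write $p\approx q$ if $p$ and $q$ have the same row and the same column in $\lambda$. By (R2), $u\approx p_0$ and $p_i'\approx p_{i+1}$ for all $i<s$.

Define $t(i,j)=\lambda(p_i,p_j)$. Its windows lie in $\Theta$ by (R3), and its corners form $\omega$ by (K3). Finally $s\ge1$, because $\omega(0,0)\ne\omega(1,1)$. □

## 4 The $\Delta_n$ queries have no effective syntax

**Theorem 1.** *Let $n\ge2$, and let $\tau$ contain a symbol of arity at least three. Then the $\Delta_n$ queries on finite $\tau$-interpretations have no effective syntax. For $n\ge3$, a symbol of arity two suffices.*

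For each tiling system $\mathcal T$ we define a decidable test for FOL sentences (Lemmas 6 and 7). The core of the proof is Lemma 8: some $\Delta_2$ query passes this test if and only if $\mathcal T$ has no solution. Lemma 9 removes the dependence of the vocabulary on $\mathcal T$, and Lemma 10 handles the higher levels.

### 4.1 A decidable test

We use three constructions of models of $\kappa_{\mathcal T}$.

1. *Sums.* The sum $I_1+\dots+I_l$ of models has the disjoint union of their domains and edges. The ruler of each $u$ is extended by placing all elements of the other summands at $u$. This is again a model: in the ruler of $u$, both ends of an edge in another summand have the same position.

2. *Cones.* To form $\mathrm{cone}(I)$, add an element $*$ with an edge to every element of $I$. The ruler of each old element $u$ places $*$ at $u$. The ruler of $*$ is the pull-back of $\Omega$ that places $*$ at $0$ and everything else at $1$. Thus $*$ is least in every ruler, and (K1)–(K3) are preserved.

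3. *Universal models.* Let $\mu=(m_1,\dots,m_N)$ be a nonempty sequence of positive integers. The elements of $U_\mu$ are all triples $v=(i_v,A_v,p_v)$ with
$$i_v\in[N],\qquad A_v\subseteq[N],\qquad p_v\in B_{m_1}\times\dots\times B_{m_N}.$$
For an element $u$ with $i_u=i$, the ruler of $u$ is the pull-back of $B_{m_i}$ along $v\mapsto\max(p_v(i),p_u(i))$. We let $E(w,v)$ hold if and only if
   - (a) $i_v<i_w$ and $i_v\in A_w$;
   - (b) $p_v(i)\rightsquigarrow p_w(i)$ for all $i\in[N]$; and
   - (c) $\lambda[w,v;w,v]=\omega$ in the ruler of $w$.

Sums and cones commute with restriction:

$$(I+J)[X\cup Y]=I[X]+J[Y],\qquad \mathrm{cone}(I)[X\cup\{*\}]=\mathrm{cone}(I[X]).$$

**Lemma 6.** *Each $U_\mu$ is an acyclic model of $\kappa_{\mathcal T}$. Suppose that $\mu=(m,\dots,m)$ has length $N$. Then $U_\mu$ contains an embedded copy of every acyclic model of $\kappa_{\mathcal T}$ that has at most $N$ elements and only $m$-broken rulers.*

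*Proof.* Acyclicity follows from (a), (K1) from the use of the maximum, and (K3) from (c).

For (K2), by (b) it suffices to show that $p\rightsquigarrow p'$ implies $\max(p,r)\rightsquigarrow\max(p',r)$. If $p'\le\max(p,r)$, this is clear. Otherwise $(p,p')$ is a step and $r<p'$. Then $r\le p$ by (R4), so the two maxima are $p$ and $p'$.

Now let $J$ be a model as in the statement. Number its elements $1,\dots,l$ so that $E(w,v)$ implies $v<w$. For $i\le l$, let $J_i$ be the pull-back of $B_m$ along $h_i$. For $l<i\le N$, let $h_i$ be constant. Map $v$ to

$$\big(v,\ \{x: E(v,x)\},\ (h_1(v),\dots,h_N(v))\big).$$

Since $h_u(u)\le h_u(v)$ for all $u$ and $v$, the maxima have no effect, and all rulers are preserved. Condition (a) holds for the images of $w,v$ exactly when $E(w,v)$ holds in $J$. In that case (b) and (c) follow from (K2) and (K3). □

Let $G_\mu$ be the sum of $N+1$ copies of $U_\mu$. It is acyclic and has no apex. Therefore

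$$G_\mu\models\kappa_{\mathcal T}\wedge\mathit{Blocked},\qquad \mathrm{cone}(G_\mu)\models\kappa_{\mathcal T}\wedge\mathit{Apex}.\tag{1}$$

A query *passes the test for $\mathcal T$* if, for every $\mu$, it answers no on $G_\mu$ and yes on $\mathrm{cone}(G_\mu)$.

**Lemma 7.** *Given $\mathcal T$ and a FOL sentence $\chi$ over $\tau_{\mathcal T}$, it is decidable whether $\chi$ passes the test.*

*Proof.* Represent $\mu$ by the word $10^{m_1-1}\cdots10^{m_N-1}$. Every word beginning with $1$ arises in this way. Identify $i\in[N]$ with the first position of the $i$th segment, and $[m_i]$ with the positions of that segment.

An element $v$ of $U_\mu$ is coded by a fixed number of sets of positions. One set codes $i_v$ and one codes $A_v$. For the points $p_v(i)=(b,f,e,o)$ we use:

- two sets with one position per segment, for the numbers $b$ and $o$;
- a subset of $[N]$, for the bits $e$; and
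- a partition of all positions into $|\Theta|$ sets, for the maps $f$.

A subset of $[N]$ with at most one element names one of the $N+1$ copies. One further set distinguishes a fixed code for $*$ from the other codes.

The valid codes are MSO-definable, uniformly in $\mu$. So are the relations of $B_{m_i}$ between the $i$th points of two codes. Maps $f$ are compared at their first difference in segment $i$. Steps are defined using successor and the ends of the segment. The window $f(b')$ is read from the first code at the position marked by the second.

The relations of $G_\mu$ and $\mathrm{cone}(G_\mu)$ are obtained from these by case distinctions and quantification over segments. Replacing each variable of $\chi$ by a tuple of set variables, we obtain an MSO sentence stating that $G_\mu\not\models\chi$ and $\mathrm{cone}(G_\mu)\models\chi$. Now apply Fact 1. □

### 4.2 When a $\Delta_2$ query passes the test

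**Lemma 8.** *If $\mathcal T$ has no solution, then $\kappa_{\mathcal T}\wedge\mathit{Apex}$ expresses a $\Delta_2$ query that passes the test. If $\mathcal T$ has a solution, then no $\Delta_2$ query passes the test.*

*Proof.* The first statement follows from Lemmas 3 and 5 and from (1).

For the second, let $t$ be a solution of size $s$. Suppose that $Q$ passes the test and, by Lemma 2, has cruxes of size at most $k$. We construct an interpretation without such a crux. Fix $m>\max(k,s)$. Call a model of $\kappa_{\mathcal T}$ *small* if it is acyclic, has at most $k$ elements, and has only $m$-broken rulers.

*Step 1: a fixed set that controls the answer.* Let $\mu=(m,\dots,m)$ have length $2k$, and let $G=G_\mu$. Take cruxes of $G$ and of $\mathrm{cone}(G)$, each of size at most $k$. Let $Z$ be their union with $*$ removed. We also write $Z$ for $G[Z]$. This is a nonempty acyclic model with $m$-broken rulers.

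The set $Z$ misses one of the $2k+1$ copies of $U_\mu$. By Lemma 6, every small $J$ embeds into that copy. So $Z+J$ is isomorphic to a subinterpretation of $G$ containing a crux of $G$. Likewise, $\mathrm{cone}(Z+J)$ is isomorphic to a subinterpretation of $\mathrm{cone}(G)$ containing a crux of $\mathrm{cone}(G)$. Hence

$$Q(Z+J)=\mathrm{no}\quad\text{and}\quad Q(\mathrm{cone}(Z+J))=\mathrm{yes}\qquad\text{for every small }J.\tag{2}$$

*Step 2: distances as positions.* Number the points of $S_m$ in order as $0,\dots,L$, where $L=(s+1)m-1$. Then $L>k$, and $p'\le p+1$ implies $p\rightsquigarrow p'$. The restriction of $S_m$ to $\{0,L\}$ is isomorphic to $\Omega$.

Take a graph $D$ from Fact 2 for $g=L+2$ and $k$, and write $a\to b$ for its edges. Let $d(a,b)$ be the least length of a nonempty directed walk from $a$ to $b$, or $\infty$ if there is none. Put

$$h(a,b)=\max\big(0,\;L+1-d(a,b)\big)\in\{0,\dots,L\}.$$

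Since all cycles have length at least $L+2$,

$$h(a,a)=0,\qquad\text{and}\qquad a\to b\ \text{ implies }\ h(a,b)=L\ \text{ and }\ h(b,a)=0.\tag{3}$$

If $c\to b$, then $d(a,b)\le d(a,c)+1$. Hence

$$c\to b\ \text{ implies }\ h(a,c)\le h(a,b)+1.\tag{4}$$

*Step 3: the interpretation $W$.* Its domain is $\mathrm{dom}(D)\times(\{*\}\cup Z)$. The *fiber* of $a$ consists of the elements with first coordinate $a$. Each fiber carries the edges of $\mathrm{cone}(Z)$. In addition, whenever $a\to b$, the element $(a,*)$ has an edge to every element in the fiber of $b$. The rulers are as follows.

- For $z\in Z$, the ruler of $(a,z)$ is a pull-back of the ruler of $z$ in $Z$. It places $(a,z')$ at $z'$ for each $z'\in Z$, and all other elements at $z$.
- The ruler of $(a,*)$ is a pull-back of $S_m$. It places $(a,*)$ at $0$ and the rest of the fiber of $a$ at $L$. For $b\ne a$, it places the whole fiber of $b$ at $h(a,b)$.

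We check that $W\models\kappa_{\mathcal T}$. Condition (K1) is clear. Condition (K3) is inherited from $Z$ for edges leaving an element $(a,z)$ with $z\in Z$. By (3), every edge leaving $(a,*)$ ends at position $L$ of its ruler, which gives (K3) for the remaining edges.

For (K2), consider an edge $E(w,v)$. First take the ruler of $(a,z)$ with $z\in Z$. If $w\notin\{a\}\times Z$, then $w$ is least. Otherwise both ends lie in $\{a\}\times Z$, and (K2) is inherited from $Z$.

Next take the ruler of $(a,*)$. There are three cases.

- If $w=(c,z)$ with $z\in Z$, then $v$ and $w$ have the same position.
- If $w=(a,*)$, then $w$ is least.
- If $w=(c,*)$ with $c\ne a$, then $v$ lies in the fiber of some $b$ with $b=c$ or $c\to b$. The position of $v$ is at least $h(a,b)$. The position of $w$ is $h(a,c)$, which is at most $h(a,b)+1$ by (4).

In each case $v\rightsquigarrow w$.

*Step 4: $W$ has no crux of size at most $k$.* Let $X$ be a nonempty set of at most $k$ elements of $W$, and let $J=W[X]$. We claim that $J$ is small. It satisfies the universal sentence $\kappa_{\mathcal T}$. No edge leaves a set $\{a\}\times Z$, and these sets are acyclic. So every cycle of $W$ comes from a cycle of $D$ and is too long to lie in $X$. Finally, the rulers in $J$ of the elements $(b,*)$ are $m$-broken by Lemma 4. The other rulers are $m$-broken because those of $Z$ are.

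Choose a vertex $a$ with $a\to b$ for every $b$ whose fiber meets $X$. As $D$ has no cycles of length one or two, $X$ is disjoint from the fiber of $a$ and has no edges into it. There are no edges from $\{a\}\times Z$ to $X$ either.

Every element of $X$ places the whole fiber of $a$ at its own position. For $(b,*)$ this is because $h(b,a)=0$, and for the other elements it holds by definition. Every element of $\{a\}\times Z$ places $X$ and $(a,*)$ at its own position. Finally, $(a,*)$ has an edge to every element of $X\cup(\{a\}\times Z)$ and places all of them at $L$. Consequently

$$W\big[X\cup(\{a\}\times Z)\big]\cong Z+J,\qquad W\big[X\cup(\{a\}\times Z)\cup\{(a,*)\}\big]\cong\mathrm{cone}(Z+J).$$

By (2), $Q$ gives different answers on these two supersets of $X$. So $X$ is not a crux, which contradicts the choice of $k$. □

### 4.3 Fixed vocabularies and higher levels

**Lemma 9.** *Let $n\ge2$, and let $\tau$ contain a symbol $R$ of arity $r\ge2$. Suppose that $\Delta_n$ over $\tau$ has an effective syntax $\mathcal L$. Then there is an algorithm that, given a vocabulary $\sigma$ with arities at most $r$, enumerates an effective syntax for $\Delta_n$ over $\sigma$.*

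*Proof.* Let $\sigma=\{R_1,\dots,R_c\}$. For a $\sigma$-interpretation $I$, let $\mathrm{enc}(I)$ have elements $a^0,\dots,a^c$ for each $a\in\mathrm{dom}(I)$. Its relation $R$ consists of:

- the loops $(a^0,\dots,a^0)$;
- the links $(a^j,a^{j+1},\dots,a^{j+1})$ for $0\le j<c$; and
- the tuple $(a_1^j,a_2^0,\dots,a_r^0)$ for each tuple $(a_1,\dots,a_r)$ of $R_j$, where short tuples are padded by repeating their last entry.

The other relations of $\tau$ are empty.

From a $\tau$-sentence $\chi$ we compute a sentence $\chi^\circ$ such that $I\models\chi^\circ$ if and only if $\mathrm{enc}(I)\models\chi$. Existential quantifiers become disjunctions over the $c+1$ copies, universal quantifiers become conjunctions, and atoms become quantifier-free formulas. This translation preserves $\Sigma_n$, $\Pi_n$, and equivalence on finite interpretations. So $\chi^\circ$ expresses a $\Delta_n$ query for every $\chi\in\mathcal L$.

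Conversely, for any $\tau$-interpretation $H$, let $\mathrm{dec}(H)$ consist of the tuples $(x^0,\dots,x^c)$ in which exactly $x^0$ has a loop and $R(x^j,x^{j+1},\dots,x^{j+1})$ holds for all $j<c$. Define $R_j$ on these tuples by $R(x_1^j,x_2^0,\dots,x_r^0)$, padded as before. These definitions are quantifier-free, and $\mathrm{dec}(\mathrm{enc}(I))\cong I$.

If $Q$ is $\Delta_n$ over $\sigma$, then "$\mathrm{dec}(H)$ is nonempty and $Q(\mathrm{dec}(H))=\mathrm{yes}$" is therefore $\Delta_n$ over $\tau$. Some $\chi\in\mathcal L$ expresses it, and $\chi^\circ$ expresses $Q$. So $\{\chi^\circ:\chi\in\mathcal L\}$ is the required syntax. □

The next lemma uses nested trees, a familiar device for separating the levels of the alternation hierarchy (cf. [5]). Let $\tau_1$ have a unary symbol $\mathit{Base}$ and binary symbols $C,P_1,P_2,P_3$.

**Lemma 10.** *Let $n\ge3$. If $\Delta_n$ over $\tau_1$ has an effective syntax, then so does $\Delta_2$ over one ternary symbol $R$.*

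*Proof.* Put $j=n-2$. For $q\ge1$ define rooted trees with child relation $C$:

- $\mathrm{No}_1$ is a single node, and $\mathrm{Yes}_1$ is a root with one child.
- $\mathrm{No}_{i+1}$ is a root with $q$ subtrees $\mathrm{Yes}_i$.
- $\mathrm{Yes}_{i+1}$ is $\mathrm{No}_{i+1}$ with one further subtree $\mathrm{No}_i$ at the root.

Let $\mathrm{val}_1(x)=(\exists y)C(x,y)$ and $\mathrm{val}_{i+1}(x)=(\exists y)(C(x,y)\wedge\neg\mathrm{val}_i(y))$. The $\Sigma_i$ formula $\mathrm{val}_i$ holds at the root of $\mathrm{Yes}_i$ and fails at the root of $\mathrm{No}_i$.

For an $\{R\}$-interpretation $I$, build $\mathrm{enc}_q(I)$ as follows. Its *base elements*, marked by $\mathit{Base}$, are the elements of $I$ and $q$ *padding elements*. Each triple of base elements gets a new node, joined to its three entries by $P_1,P_2,P_3$. Each base element and each triple node is the root of its own tree. This tree is $\mathrm{Yes}_j$ for padding elements, for triples containing a padding element, and for triples in $R^I$. It is $\mathrm{No}_j$ otherwise.

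*Every $\Delta_2$ query is encoded by a $\Delta_n$ query.* For a $\tau_1$-interpretation $H$, let $\mathrm{dec}(H)$ consist of the base elements at which $\mathrm{val}_j$ fails, with $R(x_1,x_2,x_3)$ defined by

$$(\exists y)\big(P_1(y,x_1)\wedge P_2(y,x_2)\wedge P_3(y,x_3)\wedge\mathrm{val}_j(y)\big).$$

Then $\mathrm{dec}(\mathrm{enc}_q(I))=I$. The defining formulas are boolean combinations of $\Sigma_j$ formulas. Substituting them turns $\Sigma_2$ into $\Sigma_n$ and $\Pi_2$ into $\Pi_n$. So for every $\Delta_2$ query $Q$, the query "$\mathrm{dec}(H)$ is nonempty and $Q(\mathrm{dec}(H))=\mathrm{yes}$" is $\Delta_n$. It answers $Q(I)$ on every $\mathrm{enc}_q(I)$.

*Translating sentences.* Let $\chi$ have quantifier rank $\rho\geq1$. For $q,q'\ge3\rho$, Duplicator wins the $\rho$-round Ehrenfeucht–Fraïssé game on $\mathrm{enc}_q(I)$ and $\mathrm{enc}_{q'}(I)$. She fixes the elements of $I$, and matches padding elements and sibling subtrees of the same kind when they are first touched. Each move touches at most three padding elements.

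For $q=3\rho$, the elements of $\mathrm{enc}_q(I)$ are tuples of at most three elements of $I$, each with one of finitely many tags. Its domain and relations have quantifier-free definitions in $I$. We can thus compute a sentence $\chi^\circ$ such that

$$I\models\chi^\circ\iff\mathrm{enc}_q(I)\models\chi\qquad\text{for all }I\text{ and all }q\ge3\rho .$$

It remains to show that $\chi^\circ$ expresses a $\Delta_2$ query whenever $\chi$ expresses a $\Delta_n$ query. Then $\chi\mapsto\chi^\circ$ turns a syntax for $\Delta_n$ into one for $\Delta_2$.

*The query $\chi^\circ$ has bounded cruxes.* Choose $\Sigma_n$ sentences expressing $\chi$ and $\neg\chi$, with $k\geq1$ quantifiers per block. Fix $q\ge\max(3\rho,3nk)$.

Write $A\Rrightarrow_iB$ if Duplicator wins the $i$-round game in which Spoiler picks $k$ elements per round, alternately in $A$ and in $B$, starting in $A$. Distinguished elements are allowed. A win transfers from $A$ to $B$ all $\Sigma_i$ formulas with blocks of size at most $k$ [8, Section 2]. Strategies compose, so $\Rrightarrow_i$ is transitive. Replacing attached trees $T$ by trees $T'$ with $T\Rrightarrow_iT'$, roots distinguished, also yields $\Rrightarrow_i$, since Duplicator can play separately in each tree.

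First, $\mathrm{No}_i\Rrightarrow_i\mathrm{Yes}_i$ for $i\le j$. For $i=1$ use the inclusion. For $i+1$, Duplicator copies the first move $\bar a$ along the inclusion. Let $T$ be $\mathrm{Yes}_{i+1}$ with its extra subtree $\mathrm{No}_i$ replaced by $\mathrm{Yes}_i$. Then

$$(\mathrm{Yes}_{i+1},\bar a)\Rrightarrow_i(T,\bar a)\Rrightarrow_i(\mathrm{No}_{i+1},\bar a).$$

The first relation holds by induction. The second holds because at most $q$ of the identical subtrees are ever touched.

Next, let $Y\subseteq\mathrm{dom}(I)$ be nonempty, and let $\bar a$ be a $k$-tuple in $\mathrm{enc}_q(I[Y])\subseteq\mathrm{enc}_q(I)$. We claim that

$$(\mathrm{enc}_q(I[Y]),\bar a)\Rrightarrow_{j+1}(\mathrm{enc}_q(I),\bar a).\tag{5}$$

Duplicator copies the first move $\bar b$. In $\mathrm{enc}_q(I)$, consider the trees belonging to elements of $\mathrm{dom}(I)\setminus Y$ or to triples containing such an element. None of them meets $\bar a\bar b$. Replace them all by $\mathrm{Yes}_j$, and call the result $H$. Then

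$$(\mathrm{enc}_q(I),\bar a\bar b)\Rrightarrow_j(H,\bar a\bar b)\Rrightarrow_j(\mathrm{enc}_q(I[Y]),\bar a\bar b).$$

The first relation follows from $\mathrm{No}_j\Rrightarrow_j\mathrm{Yes}_j$. For the second, $H$ is just $\mathrm{enc}_q(I[Y])$ with more padding elements, and at most $3nk\le q$ padding elements are ever touched. This proves (5).

Finally, let $\bar a$ witness the leading block of whichever of the two $\Sigma_n$ sentences holds in $\mathrm{enc}_q(I)$. Choose a nonempty $X\subseteq\mathrm{dom}(I)$ of size at most $3k$ such that $\bar a$ lies in $\mathrm{enc}_q(I[X])$. The rest of the sentence is $\Pi_{j+1}$. By (5), it remains true of $\bar a$ in $\mathrm{enc}_q(I[Y])$ for every $Y\supseteq X$. So $X$ is a crux of $I$ for $\chi^\circ$, and Lemma 2 applies. □

*Proof of Theorem 1.* Suppose that an effective syntax exists. If $n\ge3$, apply Lemma 9 with $\sigma=\tau_1$, and then Lemma 10. In all cases we obtain an effective syntax for $\Delta_2$ over a vocabulary with a symbol of arity at least three.

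By Lemma 9, given $\mathcal T$ we can enumerate an effective syntax for $\Delta_2$ over $\tau_{\mathcal T}$. By Lemma 8, one of its sentences passes the test if and only if $\mathcal T$ has no solution. By Lemma 7, we can search for such a sentence. So the unsolvable tiling systems form an r.e. set, contradicting Lemma 1. □

## 5 Separation by FOLDTs and by $\Delta_2$ queries

A query *separates* $\varphi$ from $\psi$ if it answers yes on all finite models of $\varphi$ and no on all finite models of $\psi$. Drews and Albarghouthi [9] search for alternation-free separators of $\Sigma_2$ sentences in program verification. We decide their existence using Ramsey's stretching method [15].

**Theorem 2.** *Given two $\Sigma_2$ sentences,*

1. *it is undecidable whether a $\Delta_2$ query separates them;*
2. *it is decidable, and coNEXPTIME-complete, whether a FOLDT separates them.*

*Proof.* For part 1, take $\kappa_{\mathcal T}\wedge\mathit{Apex}$ and $\kappa_{\mathcal T}\wedge\mathit{Blocked}$. If $\mathcal T$ has no solution, the first sentence is itself a $\Delta_2$ separator. By (1), every separator passes the test. So, by Lemma 8, there is no $\Delta_2$ separator if $\mathcal T$ has a solution.

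For part 2, write $\varphi=(\exists\bar x)(\forall\bar y)\alpha$ and $\psi=(\exists\bar x)(\forall\bar y)\beta$, where $|\bar x|=k\ge1$ and $|\bar y|=l$. A *ladder of height $h$* is an interpretation whose elements are listed, possibly with repetitions, by $k$-tuples $\bar a_1,\bar b_1,\dots,\bar a_h,\bar b_h$. We require that $\alpha(\bar a_i,\bar y)$ holds for all $\bar y$ taken from the list up to and including $\bar a_i$, and likewise for $\beta$ and $\bar b_i$. The tuple $\bar a_i\bar b_i$ is the $i$th *rung*. Deleting rungs yields a ladder.

*A FOLDT separator exists if and only if the height of ladders is bounded.* The initial parts of a ladder form a chain of interpretations that alternately satisfy $\varphi$ and $\psi$. A boolean combination of $c$ existential sentences changes its value at most $c$ times along a chain. This proves one direction.

Conversely, suppose that there is no ladder of height $h$. Let the $\Sigma_1$ sentence $\sigma_i$ say that a ladder of height $i$ embeds, with $\sigma_0$ true. Let $\sigma_i'$ say the same of such a ladder extended by a tuple $\bar a_{i+1}$ satisfying the condition on $\alpha$. By appending witnesses we see that models of $\varphi$ satisfy $\sigma_i\to\sigma_i'$, and that models of $\psi$ satisfy $\sigma_i'\to\sigma_{i+1}$. Since $\sigma_h$ is false,

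$$\bigvee_{i<h}(\sigma_i'\wedge\neg\sigma_{i+1})$$

is a separator.

*Boundedness is decidable.* Let $r$ be the largest arity, and put $H=\max(3,r+1,l+1)$. Call a ladder *uniform* if any two increasing sequences of rungs of equal length satisfy the same quantifier-free formulas. If heights are unbounded, Ramsey's theorem gives a uniform ladder of height $H$.

Conversely, a uniform ladder of height $H$ can be stretched to any height. Take as many formal rungs as desired. To evaluate an atom or an equality, map the rungs involved increasingly into the given ladder. By uniformity, the choice of map is irrelevant. The congruence laws for equality and the ladder conditions each involve at most $H$ rungs at a time, so they are inherited. Identifying equal entries gives a ladder.

A uniform ladder of height $H$ has at most $2kH$ elements, and can be guessed and checked in exponential time. This gives the upper bound. For hardness, $\varphi$ can be separated from a valid sentence if and only if $\varphi$ has no finite model. Satisfiability of $\Sigma_2$ sentences coincides with finite satisfiability and is NEXPTIME-complete [13]. □

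In particular, suppose that a $\Delta_2$ query is given by a $\Sigma_2$ sentence $\varphi$ and a $\Pi_2$ sentence $\pi$. Applying part 2 to $\varphi$ and $\neg\pi$ decides whether a FOLDT expresses it.

## 6 Discussion

The inclusion of FOLDTs in $\Delta_2$ observed in [10] is strict on finite interpretations, and Theorem 1 shows that the gap cannot be closed effectively. Suppose that the trees are enriched by any r.e. stock of tests given by first-order definitions, such as tests on minima and maxima. Over a ternary relation, the resulting language either misses a $\Delta_2$ query or expresses a query outside $\Delta_2$.

There is also a consequence for provability. Take any sound, recursively axiomatized theory in which these notions can be formalized. The sentences that provably express $\Delta_2$ queries form an r.e. set. Hence there is a $\Delta_2$ query for which none of its first-order definitions can be proved, in that theory, to express a $\Delta_2$ query.

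The requirement of a translation into FOL cannot simply be dropped. Given a $\Sigma_2$ sentence $\varphi$ and a $\Pi_2$ sentence $\pi$, an algorithm can answer according to $\varphi$ if the two agree on all interpretations up to the size of its input, and answer no otherwise. If they ever disagree, this algorithm accepts only finitely many interpretations up to isomorphism, so its query is still $\Delta_2$. These algorithms therefore compute exactly the $\Delta_2$ queries. Theorem 1 says that first-order definitions for them cannot be computed.

Over unary vocabularies, every first-order query is expressible by a FOLDT. So for $n\ge2$, Theorem 1 leaves just one case undecided: $\Delta_2$ over vocabularies of maximum arity two. Our proof gives every element its own ruler and therefore needs ternary relations. Whether the $\Delta_2$ queries on finite graphs have an effective syntax remains open.
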